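# Existence of the post-Lasso logistic estimator in high-dimensional mean testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equality of two high-dimensional means can be tested by selecting variables with logistic Lasso and refitting them without a penalty. The refit is undefined if the selected variables separate the samples. We determine how many variables the Lasso can select before this happens. For Gaussian populations with weakly correlated coordinates and $p/n\to\infty$, there is a sharp transition. Its boundary is the Candès–Sur boundary with one extra covariate, the logistic residual, which carries a ridge penalty of order $1/L$, where $L=\log(p/n)$. For equal means and balanced samples, breakdown occurs at about $n\log L/L$ variables. Under a fixed sparse alternative it occurs later, at order $(n/L)(\log L/\log\log L)^2$. Signal therefore delays separation after Lasso selection, although it hastens separation without selection.

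## 1 Introduction

Two populations have equal means exactly when the population logistic regression of the group label on the observations has a zero parameter. Das, Das and Dutta (2026) build a fast high-dimensional test on this fact. Because the maximum likelihood estimator (MLE) need not exist when $p$ is large, they first select variables by logistic Lasso and then refit without a penalty.

The refit is itself an MLE and can fail in the same way. Their theory uses penalties large enough to exclude every noise variable, but they point out that the constant in the penalty is hard to choose. This raises a basic question: *as the penalty decreases, how many variables can the Lasso select before the test statistic ceases to exist?*

Our main idea is geometric. The span of the selected noise variables behaves like a uniformly random subspace stretched by the factor $\sqrt{2\log(p/n)}$ along the logistic residual. Undoing the stretch reduces the question to whether a random subspace meets a given cone.

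### 1.1 Existing literature

Albert and Anderson (1984) characterized existence of the logistic MLE by the absence of linear separation. For pure noise and balanced labels, Cover (1965) showed that separation begins at $n/2$ variables. Candès and Sur (2020) found the boundary in the presence of signal, using the conic geometry of Amelunxen et al. (2014), and we follow them in using this tool. Later work treats Gaussian mixtures (Mignacco et al., 2020; Deng et al., 2022), other binary models (Tang and Ye, 2020), and finite samples (Chardon et al., 2024). In all these results the variables are chosen without looking at the labels.

Post-Lasso estimators were studied by Belloni and Chernozhukov (2013) and, for logistic regression, by Belloni et al. (2016), with penalties that dominate the noise in the score. Fan et al. (2012) observed in linear regression that selected noise variables imitate the realized errors. Fan and Zhou (2016) studied the spurious likelihood gain from a small number of selected variables.

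Under the null, a union bound applied to Cover's count guarantees existence for every set of at most $cn/\log(p/n)$ variables. Such bounds stop at this order, where the number of sets becomes exponential in $n$. The transition for the Lasso lies beyond it. To our knowledge, no sharp existence boundary after Lasso selection has been available.

### 1.2 Our contributions

Theorem 2.1 gives the critical number of selected variables as the value of a three-variable convex problem, and locates the critical penalty. It holds uniformly along the Lasso path down to the first breakdown. The dimension may be barely larger in order than $n$ or exponentially large. No irrepresentable condition is needed, and the boundary does not depend on the correlations among the noise variables.

Theorem 2.2 evaluates the boundary. Under the null it gives an expansion accurate to $o(n/L)$ variables. Under a fixed alternative it shows that the boundary is larger by an unbounded factor.

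### 1.3 Organization of the paper

Section 2.1 defines the estimator and its breakdown point. The phase transition is stated in Section 2.2, and the boundary is analyzed in Section 2.3. Appendix A contains the preliminary lemmas and Appendix B the proofs of the theorems.

## 2 The post-Lasso estimator in the two-sample problem

### 2.1 Construction of the estimator

Pool independent samples of sizes $n_1$ and $n_2$ as $W_1,\dots,W_n\in\mathbb R^p$. Let $z_i=0$ in the first sample and $z_i=1$ in the second. Put $y_i=2z_i-1$, $\pi_k=n_k/n$ and $\dot W_i=(1,W_i^\top)^\top$. The logistic Lasso of Das et al. (2026) is

$$
\tilde\beta(\lambda)\in\arg\min_{t\in\mathbb R^{p+1}}\Big[\sum_{i=1}^n\big\{\log(n_1+n_2e^{\dot W_i^\top t})-z_i\dot W_i^\top t\big\}+\lambda\|t\|_1\Big].
$$

Let $\tilde{\mathcal A}(\lambda)\subset\{0,\dots,p\}$ be its support. The post-Lasso estimator $\hat\beta(\lambda)$ minimizes the unpenalized loss over vectors supported on $\tilde{\mathcal A}(\lambda)\cup\{0\}$. We thus always keep the intercept in the refit.

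A set of indices *separates* if some $t$ supported on it satisfies $y_i\dot W_i^\top t\ge0$ for all $i$, with at least one strict inequality. The estimator $\hat\beta(\lambda)$ exists if and only if $\tilde{\mathcal A}(\lambda)\cup\{0\}$ does not separate. Define the breakdown penalty, and the largest model size reached before it, by

$$
\lambda^\dagger=\sup\{\lambda>0:\hat\beta(\lambda)\text{ does not exist}\},\qquad k^\dagger=\max_{\lambda>\lambda^\dagger}|\tilde{\mathcal A}(\lambda)|.
$$

### 2.2 The phase transition

Consider the following conditions, where $C_0$ is a constant.

**(A.1)** The populations are $N(0,\Sigma)$ and $N(\mu,\Sigma)$, and $\pi_1,\pi_2\in(0,1)$ are fixed. The matrix $\Sigma$ has unit diagonal, absolute row sums at most $C_0$, and smallest eigenvalue at least $1/C_0$.

**(A.2)** The vector $\beta^{(1)}=\Sigma^{-1}\mu$ has support $\{1,\dots,p_0\}$. The number $p_0\ge0$, the nonzero coefficients, and the leading $p_0\times p_0$ block of $\Sigma$ are fixed.

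**(A.3)** $L=\log(p/n)\to\infty$ and $L\le n^{1/4}$.

Condition (A.1) is a standardized version of the Gaussian model in the minimax analysis of Das et al. (2026). Our proofs also apply when the intercept is unpenalized, in which case centering the first population loses no generality. In (A.2), the case $p_0=0$ is the null hypothesis. Condition (A.3) covers polynomial as well as exponential dimensions.

Let $\Delta^2=\mu^\top\Sigma^{-1}\mu$. The population logistic parameter is $\beta=(-\Delta^2/2,\beta^{(1)\top})^\top$. For a generic observation with $\mathbb P(y=1)=\pi_2$, the signed log-odds $U=y\{\log(\pi_2/\pi_1)+\dot W^\top\beta\}$ satisfies

$$
U\mid y\sim N\big(y\log(\pi_2/\pi_1)+\Delta^2/2,\ \Delta^2\big).
$$

The absolute logistic residual is $R=1/(1+e^U)$. Write $\varrho^2=\mathbb ER^2$, let $Z$ be an independent standard normal variable, and define

$$
h(L)=\min_{t_0,t_1,t_2\in\mathbb R}\Big\{\mathbb E\,(Z-t_0y-t_1U-t_2R)_+^2+\frac{\varrho^2t_2^2}{2L}\Big\}.\tag{1}
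$$

**Theorem 2.1.** *Suppose that (A.1)–(A.3) hold. Put*

$$
k_n=n\,h(L),\qquad \lambda_n^\pm=\varrho\sqrt{2nL}\,\Big\{1\pm\frac{(\log L)^3}{L}\Big\}.
$$

*Then the following statements hold with probability tending to one.*

*(a) Simultaneously for all $\lambda\ge\lambda_n^-$, the estimator $\hat\beta(\lambda)$ exists if $|\tilde{\mathcal A}(\lambda)|\le(1-L^{-1/7})k_n$, and does not exist if $|\tilde{\mathcal A}(\lambda)|\ge(1+L^{-1/7})k_n$.*

*(b) $\lambda_n^-\le\lambda^\dagger\le\lambda_n^+$ and $|k^\dagger/k_n-1|\le L^{-1/7}$.*

Setting $t_2=0$ in (1) gives the Candès–Sur formula for this model. The whole effect of selection is to make the residual available as a covariate, at a price that decreases with the dimension.

Das et al. (2026) implement their test with $\lambda/n=C\sqrt{\log p/n}$. If $p=n^a$ with $a>1$, breakdown occurs at $C=\varrho\sqrt{2(1-1/a)}+o_P(1)$. Since $\varrho\le1/2$, their choice $C=0.8$ is on the safe side. Under the null, the first variable enters at a penalty at most $(1+o_P(1))\varrho\sqrt{2n\log p}$. When $\log p/\log n\to\infty$, a vanishing relative change in the penalty therefore leads from the empty model to an undefined statistic.

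The theorem does not cover penalties below $\lambda_n^-$. Lasso supports are not nested, so it does not exclude that the refit reappears further along the path.

### 2.3 Asymptotic analysis of the boundary

**Theorem 2.2.** *Fix $\pi_1$, $\pi_2$ and $\Delta$, and let $L\to\infty$.*

*(a) If $\Delta=0$, then*

$$
h(L)=\frac{4\pi_1\pi_2}{L}\Big\{\log L-\frac32\log\log L+1-\frac12\log(16\pi\,\pi_1\pi_2)+o(1)\Big\}.
$$

*(b) If $\Delta>0$, then*

$$
h(L)=(1+o(1))\,\frac{8\Delta^2\varrho^2}{L}\Big(\frac{\log L}{\log\log L}\Big)^2.
$$

By Theorem 2.1, the same expansions hold for $k^\dagger/n$ with $o_P(1)$ in place of $o(1)$.

Without selection, signal can only lower the boundary: with $t_2=0$, taking $t_1=0$ recovers the null value. After selection the order is reversed. The reason is that the noise variables are chosen to imitate $R$, which is nearly zero at well-classified observations. There they add only noise, so a separating direction must give the true signal a large weight. That weight magnifies the errors at the worst observations, and more noise variables are needed to repair them.

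## Appendix A: Preliminary lemmas

Throughout, (A.1)–(A.3) hold and $n$ is large. Positive constants $c,C$ may change from line to line, and "whp" means with probability tending to one. Set

$$
\ell=\log L,\quad \epsilon=\ell^3/L,\quad \theta=\sqrt{\epsilon\ell},\quad \eta=L^{-1/7},\quad x_0=\sqrt{2L+4\ell}.
$$

Theorem 2.2, whose proof uses none of the lemmas, gives $n/L\le k_n\le n\ell^2/L$.

Let $\mathbf W$ have rows $\dot W_i^\top$. Put $S=\{0,\dots,p_0\}$ and $\mathcal N=\{p_0+1,\dots,p\}$. By (A.2), Gaussian regression on the first $p_0$ coordinates gives

$$
\mathbf W_{\mathcal N}=\mathbf W_SB^\top+\mathbf W',
$$

where $\mathbf W'$ is independent of $\mathbf W_S$ and has iid $N(0,\Omega)$ rows in both samples. By (A.1), $\|B\|\le C$, the eigenvalues of $\Omega$ lie in $[1/C_0,C_0]$, and $\Omega_{jj}\le1$. The matrix $\Xi$ with entries $|(\Omega-I)_{jl}|$ has bounded row sums and bounded trace.

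Let $\psi(t)=\pi_2e^t/(\pi_1+\pi_2e^t)$ and $r(t)=z-\psi(\mathbf Wt)$, applied coordinatewise. By fixed-dimensional theory, the MLE $\bar\beta$ supported on $S$ exists whp and $\bar\beta-\beta=O_P(n^{-1/2})$. Its residual $\bar r=r(\bar\beta)$ satisfies

$$
\mathbf W_S^\top\bar r=0,\quad y_i\bar r_i>0,\quad \|\bar r-r(\beta)\|=O_P(1),\quad \|\bar r\|=\varrho\sqrt n+O_P(1).
$$

Define

$$
e=\bar r/\|\bar r\|,\qquad \xi=\mathbf W'^\top e,\qquad G=(I-ee^\top)\mathbf W'.
$$

Given $\mathbf W_S$, the vector $\xi\sim N(0,\Omega)$ is independent of $G$. Finally, put

$$
A(x)=\{j\in\mathcal N:|\xi_j|>x\},\qquad \kappa(x)=2p\,\mathbb P(Z>x),\qquad \omega_j^2=(x_0^2-\xi_j^2)_+ .
$$

**Lemma 1 (Scores of the noise variables).** *(i) If $x$ is deterministic and $n/(2L)\le\kappa(x)\le n$, then $x^2=2L+O(\ell)$,*

$$
|A(x)|=\kappa(x)\{1+O_P(1/L)\},\qquad \|(|\xi|-x)_+\|^2=O_P(\kappa(x)/L).
$$

*(ii) There is a constant $c_1>0$ such that whp, with $A_0=A((1-c_1)x_0)$,*

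$$
\sum_je^{-\omega_j^2/2}\le\frac nL,\qquad \|(|\xi|-x_0)_+\|^2\le\frac n{L^3},\qquad \sum_{j,l\in A_0}\Xi_{jl}\xi_l^2\le\frac n{L^3}.
$$

*Proof.* Mills' ratio gives $x^2=2L+O(\ell)$ and

$$
\kappa(x+t)=\kappa(x)e^{O(x_0|t|)},\qquad |t|\le1.\tag{2}
$$

All but $CL^2$ indices have $\Omega_{jj}\ge1-L^{-2}$, so $\mathbb E|A(x)|=\kappa(x)\{1+O(1/L)\}$. By Gebelein's inequality, functions of two jointly Gaussian variables have absolute correlation at most that of the variables. Hence $\operatorname{Var}|A(x)|\le C\kappa(x)$. Together with $\mathbb E(|Z|-x)_+^2\le4\mathbb P(Z>x)/x^2$, this proves (i).

Since $pe^{-x_0^2/2}=n/L^2$, the first two quantities in (ii) have expectations $O(nL^{-3/2})$ and $O(nL^{-7/2})$. For $j\ne l$ we have $\operatorname{Var}(\xi_j\pm\xi_l)\le4-2/C_0$, so

$$
\mathbb P(|\xi_j|>t,\ |\xi_l|>t)\le4\exp\{-t^2/(2-1/C_0)\}.
$$

For small $c_1$, splitting at $|\xi_l|=3x_0$ gives $\mathbb E[\xi_l^2;\,j,l\in A_0]\le Ce^{-(1+c)L}$. The third quantity thus has expectation at most $Cne^{-cL}+C=o(n/L^3)$. Markov's inequality completes the proof. ∎

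Let $D=\operatorname{diag}\{\psi'(\dot W_i^\top\bar\beta)\}$, let $\mathcal E$ be the span of $e$ and the columns of $\mathbf W_S$, and let

$$
\mathcal B=\Big\{b\in\mathbb R^{\mathcal N}:\sqrt n\|b\|\le1,\ \sum_j\omega_j|b_j|\le\theta\Big\}.
$$

**Lemma 2 (Uniform Gaussian bounds).** *Whp, $\operatorname{tr}D\ge cn$, and for all $b,b'\in\mathcal B$, all $f\in\mathcal E$ and all sets $I$ of at most $\epsilon n$ rows,*

$$
\|Gb\|\le C,\qquad |b'^\top G^\top DGb-(\operatorname{tr}D)\,b'^\top\Omega b|\le C\theta,\qquad \|(Gb)_I\|\le C\theta,
$$

$$
|f^\top DGb|\le C\theta\|f\|,\qquad f^\top Df\ge c\|f\|^2,\qquad \|f_I\|\le C\theta\|f\|.
$$

*Proof.* Condition on $(\mathbf W_S,\xi)$. For an independent $\gamma\sim N(0,\Omega)$,

$$
\sup_{b\in\mathcal B}\gamma^\top b\le\theta+n^{-1/2}\|(|\gamma|-\omega)_+\|.
$$

Since $\mathbb E(|\gamma_j|-\omega_j)_+^2\le e^{-\omega_j^2/2}$, Lemma 1 shows that $T=\Omega^{1/2}\mathcal B$ has Gaussian width $w(T)\le2\theta$. Its radius is at most $C/\sqrt n$.

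We use Theorem 1.1 of Jeong et al. (2022). For a standard Gaussian matrix $\Gamma$ and a fixed matrix $Q$, with probability at least $1-3e^{-t^2}$,

$$
\sup_{v\in T}\big|\|Q\Gamma v\|-\|Q\|_F\|v\|\big|\le C\|Q\|\{w(T)+t\operatorname{rad}(T)\}.
$$

Take $t=2\theta\sqrt n$ and $Q=Q_1(I-ee^\top)$. Let $Q_1$ be, in turn, the identity, $D^{1/2}$, the projection onto $D\mathcal E$, and each projection onto $\lfloor\epsilon n\rfloor$ coordinates. There are at most $e^{\theta^2n}$ of the last kind. A union bound gives all statements involving $G$, with polarization used for the bilinear form.

For $f\in\mathcal E$, orthogonality of $e$ to $\mathbf W_S$ gives $|f_i|\le C\|f\|\|\dot W_{iS}\|/\sqrt n$. Also $n^{-1}\sum_i\exp(c\|\dot W_{iS}\|^2)\le C$ whp. Jensen's inequality now bounds $\|f_I\|^2$ by $C\epsilon\ell\|f\|^2$. For a large constant $C'$, the rows with $\|\dot W_{iS}\|\le C'$ number at least $n/2$ and carry at least half of $\|f\|^2$. On these rows $D_{ii}\ge c$, which proves the remaining claims. ∎

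The next lemma shows that the Lasso selects by thresholding $\xi$, apart from an exceptional set drawn from a small family. Let $\nu=L^{-5/6}$, $H=nL^{-13/10}$, $\bar\lambda=4\sqrt{n\log p}$, and

$$
\mathcal G=\Big\{E\subset\mathcal N:\sum_{j\in E}(\omega_j^2/2+\ell)\le H\Big\}.
$$

Every $E\in\mathcal G$ has at most $H$ elements. By Lemma 1, whp,

$$
|\mathcal G|\le e^H\prod_j\big(1+e^{-\omega_j^2/2-\ell}\big)\le e^{2H},\qquad H=o(\eta^2k_n).\tag{3}
$$

**Lemma 3 (Support of the logistic Lasso).** *The following statements hold whp.*

*(i) For all $\lambda\ge\bar\lambda$, $\tilde{\mathcal A}(\lambda)\cap\mathcal N\in\mathcal G$.*

*(ii) There is a continuous function $x=x(\lambda)$ on $[\lambda_n^-,\bar\lambda]$ such that, for each $\lambda$ in this interval, $\{1,\dots,p_0\}\subset\tilde{\mathcal A}(\lambda)$ and some $E\in\mathcal G$ satisfies*

$$
A(x+\nu)\setminus E\ \subset\ \tilde{\mathcal A}(\lambda)\cap\mathcal N\ \subset\ A(x-\nu)\cup E.\tag{4}
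$$

*(iii) $x(\lambda)\ge x_0$ on $[\lambda_n^+,\bar\lambda]$, and $\kappa(x(\lambda_n^-))>2k_n$.*

*Proof.* Write $b=\tilde\beta_{\mathcal N}$, $d=\tilde\beta_S-\bar\beta_S$, $u=\mathbf W(\tilde\beta-\bar\beta)$, $q=\bar r-r(\tilde\beta)$ and $\chi=\lambda/\|\bar r\|$. The Karush–Kuhn–Tucker (KKT) conditions say that $\mathbf W^\top r(\tilde\beta)=\lambda s$ for some $s\in\partial\|\tilde\beta\|_1$. Since $0\le\psi'\le1$, they imply

$$
\|q\|^2\le q^\top u=\|\bar r\|\big(\xi^\top b-\chi\|b\|_1-\chi\,d^\top s_S\big).\tag{5}
$$

*Step 1: large penalties.* This is the usual sparsity argument; compare Belloni and Chernozhukov (2013). Whp, $\|\bar r\|\|\xi\|_\infty\le\bar\lambda/2$, and every submatrix of $\mathbf W$ with at most $\sqrt n$ columns has norm at most $C\sqrt n$. The latter follows from a union bound, as $\sqrt n\log p=o(n)$.

For $\lambda\ge\bar\lambda$, (5) gives $\|q\|^2\le\lambda\|\bar\beta\|_1\le C\lambda$. Each selected $j\in\mathcal N$ has $|\mathbf W_j^\top q|\ge\lambda/2$. So any set of at most $\sqrt n$ such indices has size at most $Cn/\lambda\le C\sqrt{n/L}$, and the same bound holds for their total number. Since $\omega_j^2/2+\ell\le2L$ and $\sqrt{nL}=o(H)$, part (i) follows.

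*Step 2: size of the fit.* From now on $\lambda\in[\lambda_n^-,\bar\lambda]$. We have $\lambda_n^\pm/\|\bar r\|=x_0\{1\pm\epsilon+o(\epsilon)\}$, and $\chi\le C\sqrt{n/L^3}$ by (A.3). Put

$$
m=\sqrt n\|d\|+\sqrt n\|b\|+x_0\|b\|_1 .
$$

By (5) and Lemma 1(ii),

$$
\frac{q^\top u}{\|\bar r\|}+\sum_j(x_0-|\xi_j|)_+|b_j|\le(x_0-\chi)\|b\|_1+CL^{-3/2}m\le2\epsilon m,\tag{6}
$$

and also $\big|\xi^\top b-x_0\|b\|_1\big|\le2\epsilon m$. As $\omega_j^2\le2x_0(x_0-|\xi_j|)_+$, the Cauchy–Schwarz inequality gives $\sum_j\omega_j|b_j|\le2\sqrt\epsilon\,m$. Hence $b\in m\mathcal B$.

Now $u=f+Gb$, where $f=\mathbf W_S(d+B^\top b)+e\,\xi^\top b\in\mathcal E$ and $\|f\|^2+n\|b\|^2\asymp m^2$. Lemma 2 yields

$$
\|u\|\le Cm,\qquad u^\top Du\ge cm^2,\qquad \|u_I\|\le C\theta m\quad(|I|\le\epsilon n).
$$

Let $\tau=\min(1,\epsilon\sqrt{n\ell}/m)$ and $q_\tau=\psi(\mathbf W\bar\beta+\tau u)-\psi(\mathbf W\bar\beta)$. Each coordinate of $q_\tau-\tau Du$ is at most $\min(|\tau u_i|,\tau^2u_i^2)$ in absolute value. Outside the $\lfloor\epsilon n\rfloor$ largest coordinates, $|\tau u_i|\le C\theta$. Thus $\|q_\tau-\tau Du\|\le C\theta\tau m$.

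Monotonicity of $\psi$ gives $q^\top u\ge q_\tau^\top u\ge c\tau m^2$. By (6), $\tau m\le C\epsilon\sqrt n$, which forces $\tau=1$. We conclude that

$$
m\le C\epsilon\sqrt n,\qquad \|q-Du\|\le C\theta m,\qquad \frac{cm^2}{\sqrt n}\le(x_0-\chi)\|b\|_1+CL^{-3/2}m.\tag{7}
$$

In particular $\|d\|\le C\epsilon$, so the first $p_0$ variables are selected.

*Step 3: a perturbed thresholding equation.* Define

$$
a=e^\top r(\tilde\beta)=\|\bar r\|+O(m),\qquad x=\lambda/a=\chi\{1+O(m/\sqrt n)\},\qquad \hat b=(\operatorname{tr}D)\,b/a .
$$

The fitted values are unique by strict convexity and depend continuously on $\lambda$, so $x$ is continuous. The KKT conditions on $\mathcal N$ read

$$
\xi+\zeta=\Omega\hat b+xs_{\mathcal N},\qquad \zeta=xBs_S+\{(\operatorname{tr}D)\,\Omega b-G^\top q\}/a.\tag{8}
$$

Lemma 2 and (7) give $\sup_{b'\in\mathcal B}|\zeta^\top b'|\le C\theta\epsilon$. The set $\mathcal B$ is an intersection of two closed convex neighborhoods of zero. Its support function is therefore the infimal convolution of theirs, and we can write

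$$
\zeta=\zeta'+\zeta'',\qquad \|\zeta'\|\le C\theta\epsilon\sqrt n,\qquad |\zeta_j''|\le C\epsilon\,\omega_j .
$$

Choose $x_1$ with $\kappa(x_1)=n\ell^7/L$. Since $\|\zeta'-\Omega\hat b\|\le C\epsilon\sqrt n$, some $j\in A(x_1)$ has $|(\zeta'-\Omega\hat b)_j|\le C/\sqrt{L\ell}$. For this $j$ we have $\omega_j^2\le C\ell$, so (8) implies $x\ge x_1-1/x_0$. Writing $g_j=(x-|\xi_j|)_+$, we obtain

$$
\omega_j^2\le2x_0g_j+C\ell\qquad\text{for all }j.\tag{9}
$$

*Step 4: comparison with soft thresholding.* Call a vector *negligible* if its squared norm is at most $Cn\ell^{14}/L^3$. Let $b^0$ be the soft thresholding of $\xi$ at $x$, and put $v=(\Omega-I)b^0$. We claim that

$$
|\zeta_j-v_j|\le g_j/2+\iota_j\quad\text{for a negligible vector }\iota.\tag{10}
$$

The vector $\zeta'$ is negligible. By (9), $|\zeta''_j|\le g_j/8+C\epsilon\sqrt\ell$. This is at most $g_j/4$ outside $A(x_1-2/x_0)$, a set of at most $Cn\ell^7/L$ indices. On that set the term $C\epsilon\sqrt\ell$ forms a negligible vector.

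Next, $b^0$ is supported in $A_0$, so $v_{A_0}$ is negligible by Lemma 1(ii) and the Cauchy–Schwarz inequality. For $j\notin A_0$, the bound $|b_l^0|\le1+(|\xi_l|-x_0)_+$ gives

$$
|v_j|\le C+\{\Xi(|\xi|-x_0)_+\}_j .
$$

Here $C\le g_j/4$, and the second term forms a negligible vector. This proves (10).

Write $\xi=b^0+xs^0$ with $s^0\in\partial\|b^0\|_1$. Then (8) becomes

$$
\Omega(\hat b-b^0)+x(s_{\mathcal N}-s^0)=\zeta-v .
$$

Take the inner product with $\hat b-b^0$, and use $x(s_j-s_j^0)(\hat b_j-b_j^0)\ge g_j|\hat b_j-b^0_j|$. By (10), $\|\hat b-b^0\|\le C_0\|\iota\|$. Since

$$
\hat b+xs_{\mathcal N}-\xi=\zeta-v-(\Omega-I)(\hat b-b^0),
$$

there is a negligible $\iota'$ with $|\hat b_j+xs_j-\xi_j|\le g_j/2+\iota_j'$ for all $j$.

An index $j\in\mathcal N$ is selected exactly when $|\hat b_j+xs_j|>x$. Let $E$ consist of the unselected indices in $A(x+\nu)$ and the selected indices outside $A(x-\nu)$. On $E$ we have $\iota'_j\ge\max(g_j,\nu)/2$. By (9),

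$$
\sum_{j\in E}(\omega_j^2/2+\ell)\le C\Big(\frac{x_0}\nu+\frac\ell{\nu^2}\Big)\|\iota'\|^2\le Cn\ell^{15}L^{-4/3}\le H.
$$

This proves (ii).

*Step 5: the endpoints.* If $\lambda\ge\lambda_n^+$, then $\chi\ge x_0(1+\epsilon/2)$. By (7), $m=o(\epsilon\sqrt n)$, and so $x\ge x_0$.

Now take $\lambda=\lambda_n^-$, choose $x_2$ with $\kappa(x_2)=2k_n$, and suppose that $x\ge x_2$. By (4), $b$ has at most $3k_n$ nonzero entries. Lemma 1(i) and Step 4 give $\|\hat b\|\le\ell^{1/4}\sqrt{k_n/L}$ whp. Therefore

$$
x_0\|b\|_1\le C\ell^{1/4}k_n/\sqrt n=o(\epsilon\sqrt n).
$$

By (7), $m=o(\epsilon\sqrt n)$, so $x=x_0\{1-\epsilon+o(\epsilon)\}$. This contradicts $x\ge x_2=x_0\{1-O(\ell/L)\}$. ∎

We turn to the geometry. Let $\mathcal V$ be the orthogonal complement of the columns of $\mathbf W_S$, and let $P$ be the projection onto it. Put

$$
\mathcal O=\{w\in\mathbb R^n:y_iw_i\ge0\text{ for all }i\},\qquad \mathcal C=P\mathcal O .
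$$

We have $e\in\mathcal O\cap\mathcal V$, and $e^\top w>0$ for every nonzero $w\in\mathcal O$. Hence, for $J\subset\mathcal N$,

$$
S\cup J\text{ separates}\iff\operatorname{col}(P\mathbf W_J)\cap\mathcal C\ne\{0\}.\tag{11}
$$

For $\vartheta>0$, let $T_\vartheta=I+(\vartheta-1)ee^\top$ and $\mathcal C_\vartheta=T_\vartheta^{-1}\mathcal C$. These cones increase with $\vartheta$, because $e\in\mathcal C$ and $e^\top w\ge0$ on $\mathcal C$. Define

$$
\delta(\vartheta)=\mathbb E\big[\operatorname{dist}^2(P\mathbf Z,\mathcal C_\vartheta)\mid\mathbf W_S\big],
$$

where $\mathbf Z\sim N(0,I_n)$ is independent of the data.

**Lemma 4 (Size of the stretched cone).** *If $L'\sim L$ is deterministic and $\vartheta^2=1+2L'$, then $\delta(\vartheta)=nh(L')\{1+O_P(1/L)\}$.*

*Proof.* For every $w$,

$$
\|T_\vartheta^{-1}w\|^2=\min_\alpha\{\|w+\alpha e\|^2+\alpha^2/(2L')\}.
$$

With $Z_i=-y_i\mathbf Z_i$, it follows that $\operatorname{dist}^2(T_\vartheta^{-1}P\mathbf Z,\mathcal C_\vartheta)=n\min\hat F$, where

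$$
\hat F(t,t_2)=\frac1n\sum_i\big(Z_i-y_i\dot W_{iS}^\top t-t_2|\bar r_i|\big)_+^2+\frac{t_2^2\|\bar r\|^2}{2nL'} .
$$

Distance is 1-Lipschitz, and $\|T_\vartheta^{-1}P\mathbf Z-P\mathbf Z\|\le|e^\top\mathbf Z|$. Gaussian concentration therefore gives $\sqrt{\delta(\vartheta)}=(n\min\hat F)^{1/2}+O_P(1)$.

Let $F(t,t_2)=\mathbb E(Z-y\dot W_S^\top t-t_2R)_+^2+\varrho^2t_2^2/(2L')$. In fixed dimension, the functions $w\mapsto(v^\top w)_+^2$ with $\|v\|\le1$ form a Donsker class under finite fourth moments. By homogeneity and $\|\bar r-r(\beta)\|=O_P(1)$,

$$
\sup_{t,t_2}\frac{|\hat F-F|}{1+\|t\|^2+t_2^2}=O_P(n^{-1/2}).
$$

The variable $y\dot W_S^\top t$ is a linear combination of $y$ and $U$ plus an independent centered normal variable. Jensen's inequality thus gives $\min F=h(L')\ge1/L$.

For $t\ne0$, the variable $y\dot W_S^\top t$ is negative with positive probability, so $\sqrt F\ge c\|t\|-1-|t_2|$. Also $t_2^2\le CLF$. Hence $1+\|t\|^2+t_2^2\le CLF$, and $\sup|\hat F/F-1|=O_P(L/\sqrt n)=O_P(1/L)$. ∎

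## Appendix B: Proof of the main results

### B.1 Proof of Theorem 2.1

Choose $x_\pm$ with $\kappa(x_\pm)=(1\pm\eta/2)k_n$, and define

$$
\mathcal J_-=\{A(x_-)\cup E:E\in\mathcal G\},\qquad \mathcal J_+=\{A(x_+)\setminus E:E\in\mathcal G\}.
$$

These families depend only on $\xi$. We first show that, whp,

$$
S\cup J\text{ separates for every }J\in\mathcal J_+\text{ and for no }J\in\mathcal J_-.\tag{12}
$$

By Lemma 1 and (3), $|J|=\{1\pm\eta/2+o(\eta)\}k_n$ uniformly over $\mathcal J_\pm$. Write $A=A(x_\pm)\subset A_0$. Lemma 1(ii) gives

$$
\|\xi_E\|+\|(\Xi|\xi|)_E\|+\big\|\Xi_{AA}|\xi_A|\big\|\le Cx_0\sqrt H=o\big(\eta\sqrt{Lk_n}\big),
$$

$$
x_\pm\sqrt{|A|}\le\|\xi_A\|\le x_0\sqrt{|A|}+\sqrt{n/L^3}.
$$

Thus $\|\xi_J\|^2=2L|J|\{1+o(\eta)\}$ and $\|(\Omega_{JJ}-I)\xi_J\|=o(\eta\|\xi_J\|)$. On the spectrum of $\Omega_{JJ}$ we have $|t^{-1/2}-1|\le C|t-1|$. Therefore $\tilde\xi=\Omega_{JJ}^{-1/2}\xi_J$ satisfies

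$$
\|\tilde\xi\|^2=2L|J|\{1+o(\eta)\}.\tag{13}
$$

Condition on $(\mathbf W_S,\xi)$ and fix $J$. Then $P\mathbf W_J\Omega_{JJ}^{-1/2}=e\tilde\xi^\top+\Gamma$, where $\Gamma$ has independent standard Gaussian columns in $\mathcal V\cap e^\perp$. Take an independent $\gamma\sim N(0,I_{|J|})$, put $\vartheta=\|\tilde\xi\|/\|\gamma\|$, and choose an orthogonal $O$ with $\tilde\xi^\top O=\vartheta\gamma^\top$. Then

$$
\operatorname{col}(P\mathbf W_J)=T_\vartheta\mathcal L,\qquad \mathcal L=\operatorname{col}(e\gamma^\top+\Gamma O),
$$

and $\mathcal L$ is a uniformly distributed $|J|$-dimensional subspace of $\mathcal V$. By (11), $S\cup J$ separates exactly when $\mathcal L\cap\mathcal C_\vartheta\ne\{0\}$.

Let $\vartheta_\pm^2=1+2L(1\pm\eta/8)$. By (13) and the chi-square tail bound, $\vartheta_-\le\vartheta\le\vartheta_+$ except with probability $2e^{-c\eta^2k_n}$. In that case $\mathcal C_{\vartheta_-}\subset\mathcal C_\vartheta\subset\mathcal C_{\vartheta_+}$. By (1), $h(L)$ is nonincreasing and $Lh(L)$ is nondecreasing. Lemma 4 therefore gives, whp,

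$$
|\delta(\vartheta_\pm)/k_n-1|\le\eta/8+o(\eta).
$$

We now use Theorem 7.1 of Amelunxen et al. (2014). Let $\mathcal K$ be a closed convex cone that is not a subspace, and let $\delta$ be the expected squared distance to $\mathcal K$ from a standard Gaussian vector. Put $\alpha_t=4\exp\{-t^2/(8\delta+8t)\}$. A uniformly distributed $k$-dimensional subspace meets $\mathcal K\setminus\{0\}$ with probability at most $\alpha_t$ if $k\le\delta-t$, and at least $1-\alpha_t$ if $k\ge\delta+t$.

Apply this with $t=\eta k_n/4$, taking $\mathcal K=\mathcal C_{\vartheta_+}$ for $J\in\mathcal J_-$ and $\mathcal K=\mathcal C_{\vartheta_-}$ for $J\in\mathcal J_+$. Each $J$ violates (12) with conditional probability at most $6e^{-c\eta^2k_n}$. A union bound and (3) prove (12).

*Part (a).* If $\lambda\ge\bar\lambda$, Lemma 3(i) and (12) show that the refit exists and that $|\tilde{\mathcal A}(\lambda)|=o(k_n)$. If $\lambda\in[\lambda_n^-,\bar\lambda]$, then (4) and (12) show that

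$$
\hat\beta(\lambda)\text{ exists if }x(\lambda)\ge x_-+\nu,\qquad\text{and does not exist if }x(\lambda)\le x_+-\nu.\tag{14}
$$

Since $x_0\nu=o(\eta)$, equations (2)–(4) and Lemma 1(i) give

$$
x(\lambda)\le x_-+2\nu\ \Longrightarrow\ |\tilde{\mathcal A}(\lambda)|\ge|A(x_-+3\nu)|-H>(1-\eta)k_n,\tag{15}
$$

$$
x(\lambda)\ge x_+-\nu\ \Longrightarrow\ |\tilde{\mathcal A}(\lambda)|\le|A(x_+-2\nu)|+H+p_0+1<(1+\eta)k_n.
$$

Together with (14), these prove (a).

*Part (b).* We have $\kappa(x_0)=o(k_n)$. By Lemma 3(iii) and (14), the refit exists for all $\lambda\ge\lambda_n^+$ and fails at $\lambda_n^-$. This locates $\lambda^\dagger$, and part (a) gives $k^\dagger\le(1+\eta)k_n$.

By (14) and continuity, $x(\lambda^\dagger)\le x_-+\nu$. Hence (15) applies to penalties slightly above $\lambda^\dagger$, and $k^\dagger\ge(1-\eta)k_n$. ∎

### B.2 Proof of Theorem 2.2

Let $w=\sqrt{2\ell}$ and $\Psi(f)=\mathbb E(Z-f)_+^2$, and let $\phi$ be the standard normal density. As $f\to\infty$,

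$$
\Psi(f)\sim2\phi(f)/f^3,\qquad-\Psi'(f)\sim2\phi(f)/f^2 .
$$

*Part (a).* Here $\varrho^2=\pi_1\pi_2$. The variable $t_0y+t_1U+t_2R$ takes a constant value $f_k$ in class $k$. These two values are arbitrary, and $f_1+f_2=t_2$. Thus

$$
h(L)=\min_{f_1,f_2}\Big\{\pi_1\Psi(f_1)+\pi_2\Psi(f_2)+\frac{\pi_1\pi_2(f_1+f_2)^2}{2L}\Big\}.
$$

Comparison with $f_1=f_2=w$ shows that the minimizer has $\Psi(f_k)=O(\ell/L)$ and $f_1+f_2\le2w+o(1)$. Hence $f_1\sim f_2\sim w$. The first-order conditions then give $\phi(f_k)\sim\pi_1\pi_2w^3/(\pi_kL)$, so

$$
\pi_k\Psi(f_k)\sim\frac{2\pi_1\pi_2}L,\qquad \frac{f_k^2}2=\ell-\log\frac{\sqrt{2\pi}\,w^3\pi_1\pi_2}{\pi_k}+o(1).
$$

In particular $f_1-f_2\to0$, and $(f_1+f_2)^2/2=f_1^2+f_2^2+o(1)$. Substitution proves (a).

*Part (b).* Write $R(u)=1/(1+e^u)$ and $f(u)=t_1u+t_2R(u)$, and fix $\gamma\in(0,1)$.

For the upper bound, take

$$
t_0=0,\quad t_1=(1+\gamma)\frac w{\log w},\quad t_2=(1+2\gamma)\Delta wt_1,\quad u_0=-(1+\gamma)\Delta w .
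$$

For $u\ge0$ we have $f(u)/t_1\ge u+\Delta we^{-u}/2\ge\log(\Delta w/2)$. On $[u_0,0]$ the function $f$ is concave, and $f(u_0)/t_1\sim\gamma\Delta w$. So $f\ge w$ on $[u_0,\infty)$ for large $L$. The event $U\ge u_0$ therefore contributes at most $\Psi(w)\le1/L$ to the expectation in (1). Its complement contributes at most

$$
2\,\mathbb E[1+t_1^2U^2;\,U<u_0]=L^{-(1+\gamma)^2+o(1)}.
$$

Hence $h(L)\le2/L+\varrho^2t_2^2/(2L)$, where $t_2=(1+\gamma)(1+2\gamma)\Delta w^2/\log w$.

For the lower bound, take a minimizer of (1) and a label $y_0$ with $t_0y_0\le0$. The upper bound gives

$$
\mathbb E[\Psi(f(U))\mid y=y_0]\le C\ell^2/L .
$$

The interval $[\log w,\log w+1]$ has conditional probability $L^{-o(1)}$. It therefore contains a point $u_+$ with $f(u_+)\ge(1-o(1))w$. The unit interval with right endpoint $-(1-\gamma)\Delta w$ has conditional probability $L^{-(1-\gamma)^2+o(1)}$. It therefore contains a point $u_-$ with $f(u_-)\ge0$. Eliminating $t_1$,

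$$
\begin{aligned}
(1-\gamma-o(1))\Delta w^2&\le|u_-|f(u_+)+u_+f(u_-)\\
&=t_2\{|u_-|R(u_+)+u_+R(u_-)\}\le|t_2|(\log w+C).
\end{aligned}
$$

Since $h(L)\ge\varrho^2t_2^2/(2L)$, letting $\gamma\downarrow0$ in the two bounds gives

$$
h(L)\sim\frac{\varrho^2}{2L}\Big(\frac{\Delta w^2}{\log w}\Big)^2\sim\frac{8\Delta^2\varrho^2}{L}\Big(\frac{\ell}{\log\ell}\Big)^2 .\qquad∎
$$
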